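\documentclass[10pt,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp Bounds on the Resetting Horizon of Encrypted Linear Time-Invariant Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear time-invariant controller can run on encrypted data if its state is reset to zero every $T$ steps. We prove that, over minimal plants with $n$ states and controllers of any order, the worst case of the shortest stabilizing $T$ is exactly $2n-1$. For $n\ge2$, the only plants that admit no deadbeat controller with a shorter horizon are the single-input single-output plants whose Cauchy index is $\pm n$. More generally, deadbeat control of almost every single-input single-output plant with Cauchy index $\sigma$ requires $T\ge\max\{n,n+|\sigma|-1\}$. For each index, this bound is attained on an open set of plants.
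\end{abstract}

\section{Introduction}
Homomorphic encryption, such as Paillier's scheme~\cite{paillier}, lets a server evaluate a control law without seeing the measurements. Dynamic controllers are hard to treat in this way, because each update lengthens the fixed-point representation of the state until it no longer fits in the plaintext space. The remedies include the following:
\begin{enumerate}
\item Signals can be refreshed by re-encryption or bootstrapping~\cite{kogiso,kim,schlor24}, at a cost in communication or computation.
\item The controller can be given an integer state matrix~\cite{cheon,lee} or a finite impulse response~\cite{fir}.
\item The state can be set to zero every $T$ steps, as proposed by Murguia, Farokhi, and Shames~\cite{mfs}.
\end{enumerate}
This paper determines how far the third remedy can be pushed. The key length required in~\cite{mfs} grows linearly with $T$, so that paper minimizes $T$ subject to sufficient Lyapunov conditions. It leaves open how feasibility depends on properties of the plant, such as its unstable poles. Schlor and Allg\"ower~\cite{schlor24,schlor25} later gave stability and performance tests for a given controller and horizon. We know of no earlier lower bound on $T$, apart from the fact that $T=1$ is static output feedback, whose feasibility is NP-hard to decide~\cite{ahmadi}.

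We consider minimal plants with $n\ge2$ states and the controllers of~\cite{mfs}, with no limit on their order or gain. Classical deadbeat control gives $T\le 2n-1$. A parameter count suggests that this is wasteful: for a single-input single-output (SISO) plant, the controller has $T$ effective parameters with which to place $n$ eigenvalues. We prove that $2n-1$ nevertheless cannot be lowered (Theorem~\ref{thm:worst}), and we identify the plants responsible (Theorem~\ref{thm:only}). The full horizon can be needed with a single, barely unstable pole, even when a first-order controller stabilizes the plant without resets (Proposition~\ref{prop:poles}). Finally, we show that the Cauchy index of a generic SISO plant forces a definite excess over the parameter count, and that this bound is sharp for every index (Theorem~\ref{thm:index}).

Several ideas come from earlier work. Lemma~\ref{lem:affine} is the finite-horizon $Q$-parametrization~\cite{skaf}, specialized to time-invariant controllers. Symmetric realizations and the Cauchy index are classical~\cite{willems,brockett}. The scaling that links stabilization to deadbeat control is in the spirit of Byrnes and Anderson~\cite{byrnes}. Parameter counts do govern generic eigenvalue assignment over the complex numbers~\cite{helton}, whereas Eremenko and Gabrielov~\cite{eremenko} showed that real static output feedback can fail in the critical dimension. Here the real problem needs almost twice the critical dimension. Periodically varying gains~\cite{aeyels,artstein} form a different class of controllers, to which our lower bounds do not apply.

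Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} states the results. Section~\ref{sec:case} revisits the example of~\cite{mfs}, and Section~\ref{sec:concl} lists what remains open. The proofs are collected in the appendices.

\section{Preliminary Material}\label{sec:prelim}
We write $\rho(\cdot)$ for the spectral radius, $e_i$ for the standard basis vectors, and $^\top$ for transposition, so $A^T$ is a power of $A$. The plant is
\begin{equation}\label{eq:plant}
\mathcal P:\quad x[k+1]=Ax[k]+Bu[k],\quad y[k]=Cx[k],
\end{equation}
with $x[k]\in\mathbb R^n$, $u[k]\in\mathbb R^{n_u}$, and $y[k]\in\mathbb R^{n_y}$. Unless stated otherwise, it is minimal, i.e., controllable and observable. Redundant inputs and outputs are discarded, so $\rank B=n_u$ and $\rank C=n_y$.

A \emph{resetting controller} with horizon $T\ge1$ is
\begin{equation}\label{eq:ctrl}
\begin{aligned}
x_c[k+1]&=\begin{cases}A_cx_c[k]+B_cy[k],&T\nmid k+1,\\0,&T\mid k+1,\end{cases}\\
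u[k]&=C_cx_c[k]+D_cy[k],
\end{aligned}
\end{equation}
with $x_c[0]=0$, real matrices, and any order $n_c$. As in the design stage of~\cite{mfs}, the measurements are not quantized. The closed loop obeys $x[(\ell+1)T]=Mx[\ell T]$, where $M$ is the upper left $n\times n$ block of $F^T$ and
\[
F:=\begin{bmatrix}A+BD_cC&BC_c\\B_cC&A_c\end{bmatrix}.
\]
Hence it is asymptotically stable if and only if $\rho(M)<1$. The controller is \emph{deadbeat} if $M$ is nilpotent.

\begin{definition}
The best decay rate at horizon $T$ is $\rho_T(\mathcal P):=\inf\rho(M)^{1/T}$, with the infimum over all controllers~\eqref{eq:ctrl}. The shortest stabilizing horizon is $T^*(\mathcal P):=\min\{T:\rho_T(\mathcal P)<1\}$.
\end{definition}

For SISO plants we write $b,c$ for $B,C$, and set $G(z):=c(zI-A)^{-1}b$ and $a(z):=\det(zI-A)$. Let $R_m$ have columns $A^ib$ and $O_m$ have rows $cA^i$, for $0\le i<m$. The Hankel matrix $O_nR_n$ is symmetric and nonsingular. Its signature $\sigma\in\{-n,-n+2,\dots,n\}$, the number of positive minus the number of negative eigenvalues, is the \emph{Cauchy index} of $G$~\cite{brockett}. The symmetric matrix $S:=R_n^{-\top}(O_nR_n)R_n^{-1}$ also has signature $\sigma$. It satisfies $(A^ib)^\top SA^jb=cA^{i+j}b$ for all $i,j\ge0$, and therefore
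\begin{equation}\label{eq:S}
SA=A^\top S,\qquad Sb=c^\top.
\end{equation}

\begin{definition}
A plant is \emph{definite} if it is SISO and $|\sigma|=n$. Equivalently, $G$ has $n$ simple real poles whose residues have the same sign.
\end{definition}

For a definite plant, change the sign of $y$ if necessary so that $S\succ0$. Orthonormalize $b,Ab,\dots,A^{n-1}b$ in the inner product $S$, and rescale $u$ and $y$. These operations preserve $\rho_T$. They give the \emph{chain form}, in which $b=c^\top=e_1$ and $A$ is symmetric and tridiagonal with positive off-diagonal entries. In this form, for $n\ge2$, define
\[
\gamma(\mathcal P):=\|Ae_n\|_2>0.
\]

\section{Shortest Resetting Horizon}\label{sec:main}
The matrix $M$ depends nonlinearly on the controller, but the set of its possible values is affine.

\begin{lemma}\label{lem:affine}
The matrices $M$ produced by resetting controllers with horizon $T$ are exactly
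\begin{equation}\label{eq:affine}
A^T+\sum_{m=1}^T\ \sum_{i+j=m-1}A^iBQ_mCA^j,
\end{equation}
where $i,j\ge0$ and $Q_1,\dots,Q_T\in\mathbb R^{n_u\times n_y}$ are arbitrary.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:affine}.\end{IEEEproof}

In particular, for every $\kappa>0$,
\begin{equation}\label{eq:scale}
\rho_T(\kappa A,B,C)=\kappa\,\rho_T(A,B,C).
\end{equation}
For a SISO plant and a polynomial $q(z)=\sum_mq_mz^m$, let
\[
L(q):=\sum_{i,j\ge0}q_{i+j+1}A^ibcA^j.
\]
The constant term of $q$ plays no role. Lemma~\ref{lem:affine} then reads
\begin{equation}\label{eq:siso}
M=A^T+L(q),\qquad q\text{ real},\quad\deg q\le T.
\end{equation}
By~\eqref{eq:S}, \emph{the matrix $SM$ is symmetric for every controller}. This constraint is what the parameter count misses. We combine it with two rank estimates, the second of which is standard in indefinite linear algebra~\cite{glr}.

\begin{lemma}\label{lem:rank}
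For a minimal SISO plant with Cauchy index $\sigma$:
\begin{enumerate}
\item If $q$ is a complex polynomial of degree $m$ with $1\le m\le2n-1$, then $\rank L(q)\ge\min\{m,2n-m\}$.
\item If $X$ is real and nilpotent and $SX$ is symmetric, then $\rank X\le n-|\sigma|$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:rank}.\end{IEEEproof}

\subsection{Worst-Case Horizon}
The first assertion below is classical deadbeat control~\cite{oreilly}. The second shows that the stability test of~\cite{mfs} accepts the resulting design.

\begin{proposition}\label{prop:upper}
Let $N:=2n+1-n_u-n_y$. Every minimal plant has a controller of order $n$ with $F^N=0$, so that $M=0$ for all $T\ge N$. If $T\ge N\ge2$, this controller satisfies the conditions of \cite[Theorem~1]{mfs}. That is, with $\Pi:=\diag(I_n,0)$, there are $P\succ0$, $\mu\in(-1,0)$, and $\delta\ge1$ such that
\begin{equation}\label{eq:lyap}
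\begin{gathered}
F^\top PF\preceq(1+\mu)P,\qquad F^\top\Pi P\Pi F\preceq\delta P,\\
\delta(1+\mu)^{T-1}<1.
\end{gathered}
\end{equation}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:upper}.\end{IEEEproof}

Strong stabilizability, which is listed in~\cite{schlor25} as a requirement for resetting controllers, is thus not needed when the controller may be redesigned. The next theorem gives the matching lower bound.

\begin{theorem}\label{thm:worst}
Let $n\ge2$. Every definite plant satisfies
\[
\rho_T(\mathcal P)\ge\gamma(\mathcal P)\quad\text{for }1\le T\le2n-2,
\]
and $\rho_T(\mathcal P)=0$ for $T\ge2n-1$. Consequently, the maximum of $T^*$ over minimal plants with $n$ states is $2n-1$. It is attained on a nonempty open set of SISO plants.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:worst}.\end{IEEEproof}

A simple extremal plant is
\begin{equation}\label{eq:path}
\begin{aligned}
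x_1[k+1]&=x_2[k]+u[k],\qquad y[k]=x_1[k],\\
x_i[k+1]&=x_{i-1}[k]+x_{i+1}[k],\quad1<i<n,\\
x_n[k+1]&=x_{n-1}[k],
\end{aligned}
\end{equation}
for which $\gamma=1$. An initial error in $x_n$ takes $n-1$ steps to reach the sensor, and the response takes $n$ more steps to return. A shorter horizon cannot change the entry $M_{nn}$. Since $M$ is forced to be symmetric, this single entry bounds its spectral radius from below.

\begin{remark}
For a plant in chain form, a stabilizing controller with horizon $T$ exists if and only if the linear matrix inequality $-I\prec A^T+L(q)\prec I$ is feasible in $q_1,\dots,q_T$. For definite plants, minimizing the horizon thus reduces to convex feasibility tests with no conservatism.
\end{remark}

\begin{remark}
With $w$-bit words, the implementation in~\cite{mfs} prescribes a key of more than $(n_c+1)T+n_u+w(T+2)$ bits. For the 24-bit words and 2048-bit keys used there, this forces $T\le79$. No stabilizing design for~\eqref{eq:path} with $n\ge41$ meets that prescription.
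\end{remark}

All other plants can save at least one step.

\begin{theorem}\label{thm:only}
A minimal plant with $n\ge2$ states has a deadbeat resetting controller with some horizon $T\le2n-2$ if and only if it is not definite. In that case $T=2n-2$ works.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:only}.\end{IEEEproof}

\subsection{Dependence on the Plant}
One might hope for a shorter horizon when the plant is only mildly unstable, or when it is easy to stabilize without resets. Neither property guarantees one.

\begin{proposition}\label{prop:poles}
Let $n\ge2$.
\begin{enumerate}
\item Any $n$ distinct real numbers, at least one of which lies outside $[-1,1]$, are the poles of a definite plant with $T^*=2n-1$.
\item There are definite plants with $T^*=2n-1$ that a first-order linear time-invariant controller stabilizes without resets. They can be chosen with exactly one unstable pole, arbitrarily close to $1$.
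\end{enumerate}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:poles}.\end{IEEEproof}

The Cauchy index, in contrast, gives a sharp scale of lower bounds between the parameter count $n$ and the worst case $2n-1$.

\begin{theorem}\label{thm:index}
Consider minimal SISO plants with $n\ge2$ states, and let
\[
\tau(\sigma):=\max\{n,\ n+|\sigma|-1\}.
\]
\begin{enumerate}
\item Outside a proper algebraic subset of the triples $(A,b,c)$, every plant with Cauchy index $\sigma$ has $\rho_T>0$ for all $T<\tau(\sigma)$. Such a plant has no deadbeat controller with $T<\tau(\sigma)$, and $T^*(\kappa A,b,c)\ge\tau(\sigma)$ for all sufficiently large $\kappa$.
\item For each $\sigma\in\{-n,-n+2,\dots,n\}$, there is a nonempty open set of plants with Cauchy index $\sigma$ that have a deadbeat controller with $T=\tau(\sigma)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:index}.\end{IEEEproof}

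\section{Case Study of a Chemical Batch Reactor}\label{sec:case}
Individual plants can be much easier than the worst case. The reactor model in~\cite{mfs} has
\[
A=\begin{bmatrix}1.18&0&0.51&-0.40\\-0.05&0.66&-0.01&0.06\\0.08&0.34&0.56&0.38\\0&0.34&0.09&0.85\end{bmatrix},\quad
B=\begin{bmatrix}0\\0.47\\0.21\\0.21\end{bmatrix},
\]
and outputs $y_1=x_1+x_3-x_4$ and $y_2=x_2$. The two designs given there have order four and horizons $25$ and $8$. Proposition~\ref{prop:upper} gives $T=6$. In fact, $T=2$ is achieved by the first-order controller
\[
A_c=0,\quad B_c=[\,50\ \ {-2}\,],\quad C_c=1,\quad D_c=[\,{-20}\ \ 0\,].
\]
Indeed, $M=(A+BD_cC)^2+BB_cC$ equals
\[
\begin{bmatrix}0.9712&0.0374&0.3894&-0.1562\\5.1492&-0.4874&7.8417&-8.8012\\-1.8138&0.1240&-0.3748&0.8222\\-1.9458&0.1240&-0.6365&1.0751\end{bmatrix}.
\]
To four decimals, its characteristic polynomial is $z^4-1.1841z^3+0.3146z^2+0.1216z-0.0377$. The roots are approximately $-0.31$, $0.27$, and $0.61\pm0.27\mathrm i$. According to~\cite{mfs}, no static gain stabilizes this plant, which makes $T=2$ optimal.

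\section{Conclusions and Future Work}\label{sec:concl}
For periodically reset linear time-invariant controllers, the worst-case horizon over minimal plants with $n$ states is $2n-1$. The Lyapunov conditions of~\cite{mfs} already certify this value for $n\ge2$, so no finer stability test can improve the worst case. For generic SISO plants, the Cauchy index gives a sharp lower bound on the deadbeat horizon. We have not determined the worst case for each fixed index $|\sigma|<n$, or for fixed numbers of inputs and outputs with $n_u+n_y\ge3$. The effect of bounds on the controller gains is also open.

\appendices

\section{Proof of Lemma~\ref{lem:affine}}\label{app:affine}
Represent signals on $\{0,\dots,T-1\}$ by power series in $\zeta$ modulo $\zeta^T$. Then $u=Ky$ and $y=y_0+Hu$, where
\begin{gather*}
K=D_c+\sum_{k\ge1}C_cA_c^{k-1}B_c\zeta^k,\\
H=\sum_{k\ge1}CA^{k-1}B\zeta^k,\qquad y_0=\sum_{k\ge0}CA^kx[0]\zeta^k.
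\end{gather*}
Every $K$ modulo $\zeta^T$ is realized by a shift register. Since $H$ has no constant term, the map $K\mapsto\Theta:=(I-KH)^{-1}K$ is a bijection, with inverse $K=\Theta(I+H\Theta)^{-1}$. Thus $u=\Theta y_0$, and the coefficients $\Theta_0,\dots,\Theta_{T-1}$ are arbitrary. Substitution in~\eqref{eq:plant} gives
\[
M=A^T+\sum_{0\le j\le k<T}A^{T-1-k}B\Theta_{k-j}CA^j.
\]
Setting $i=T-1-k$ and $Q_m=\Theta_{T-m}$ yields~\eqref{eq:affine}.

\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}
\emph{Part 1.} Use the Cayley--Hamilton theorem to write $L(q)=R_nYO_n$, with $Y$ indexed by $0\le i,j<n$. Reducing a power of $A$ only lowers its exponent. Hence $Y_{ij}=0$ for $i+j>m-1$, and $Y_{ij}=q_m\ne0$ for $i+j=m-1$. The latter antidiagonal has $\min\{m,2n-m\}$ entries, and the square submatrix on its rows and columns is antitriangular and nonsingular. Both $R_n$ and $O_n$ are invertible, so the bound follows.

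\emph{Part 2.} The symmetric matrix $S(tI+X)$ is nonsingular for all real $t\ne0$. Letting $t\to\pm\infty$ shows that its signature is $\sigma$ for $t>0$ and $-\sigma$ for $t<0$. Only $n-\rank X$ of its eigenvalues vanish at $t=0$, and each can change the signature by at most two. Hence $2|\sigma|\le2(n-\rank X)$.

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
The controllability index is at most $n-n_u+1$, so there is $K$ with $(A+BK)^{n-n_u+1}=0$~\cite{oreilly}. Choose coordinates in which $C=[\,I\ \ 0\,]$, and partition $A$ accordingly. The pair $(A_{22},A_{12})$ is observable, so $A_{22}-J_2A_{12}$ is nilpotent for some $J_2$. With $J:=[\,I\ \ J_2^\top]^\top$, define a controller by
\begin{gather*}
\hat x[k]=x_c[k]+J(y[k]-Cx_c[k]),\\
u[k]=K\hat x[k],\qquad x_c[k+1]=(A+BK)\hat x[k].
\end{gather*}
Run it without resets from any initial states. The error $\tilde x:=x-\hat x=(I-JC)(x-x_c)$ has zero first block. Since $x[k+1]-x_c[k+1]=A\tilde x[k]$, its second block evolves by $A_{22}-J_2A_{12}$. For $k\ge n-n_y$ we therefore have $\tilde x[k]=0$ and $x_c[k+1]=x[k+1]=(A+BK)x[k]$. Hence $F^N=0$.

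Now let $T\ge N\ge2$. Put $\chi:=\sum_{k=0}^{N-1}\|F^k\|_2^2\ge1$, choose $0<\theta<1/\chi$, and set
\[
P:=\sum_{k=0}^{N-1}\theta^{-k}(F^k)^\top F^k.
\]
Then $F^\top PF=\theta(P-I)$, $F^\top F\preceq\theta P$, and $I\preceq P\preceq\chi\theta^{1-N}I$. It follows that
\[
F^\top\Pi P\Pi F\preceq\chi\theta^{1-N}F^\top F\preceq\chi\theta^{2-N}P.
\]
Take $\mu=\theta-1$ and $\delta=\chi\theta^{2-N}\ge1$. Since $\delta\theta^{T-1}\le\chi\theta<1$, all conditions in~\eqref{eq:lyap} hold.

\section{Proof of Theorem~\ref{thm:worst}}\label{app:worst}
Use the chain form. By~\eqref{eq:siso}, $M$ is symmetric, so $\rho(M)=\|M\|_2$. Tridiagonality gives $e_n^\top A^ie_1=0$ for $i<n-1$. For $l\in\{0,1\}$, the number $e_n^\top A^{l+i}bcA^je_n$ therefore vanishes unless $i+j+1\ge2n-1-l$. Consequently,
\[
e_n^\top A^lMe_n=e_n^\top A^{T+l}e_n\quad\text{if }T+l\le2n-2.
\]
Given $T\le2n-2$, choose $l\in\{0,1\}$ so that $T+l$ is even. Then $2\le T+l\le2n-2$. The spectral theorem and Jensen's inequality give
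\[
\gamma^l\rho(M)\ge e_n^\top A^{T+l}e_n\ge(e_n^\top A^2e_n)^{(T+l)/2}=\gamma^{T+l}.
\]
Thus $\rho(M)\ge\gamma^T$ for every controller.

Proposition~\ref{prop:upper} gives $\rho_T=0$ for $T\ge2n-1$ and every minimal plant. So $T^*\le2n-1$ always, with equality for definite plants with $\gamma\ge1$. Definiteness is an open condition, and the chain form depends continuously on the plant. The definite plants with $\gamma>1$ therefore form an open set. It contains~\eqref{eq:path} with $A$ replaced by $2A$.

\section{Proof of Theorem~\ref{thm:only}}\label{app:only}
Definite plants are covered by Theorem~\ref{thm:worst}, and plants with $n_u+n_y\ge3$ by Proposition~\ref{prop:upper}. Let the plant be SISO and not definite, and let $T=2n-2$.

\emph{Step 1: Reduction.} The matrix $L(q)$ is the upper right block of $q(\mathcal A)$, where
\[
\mathcal A:=\begin{bmatrix}A&bc\\0&A\end{bmatrix},\qquad a(\mathcal A)^2=0.
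\]
For any real polynomial $f$, the matrix $(af)(\mathcal A)$ has zero diagonal blocks and commutes with $\mathcal A$. Hence $L(af)$ commutes with $A$. By Lemma~\ref{lem:rank}, the map $f\mapsto L(af)$ is injective on polynomials of degree less than $n$. The commutant of the cyclic matrix $A$ has dimension $n$, so this map is onto the commutant. In particular, $A^T=L(p_0)$ for a real $p_0$ of degree at most $2n-1$.

It now suffices to find a real $p$ of degree exactly $2n-1$ with $L(p)$ nilpotent. For a suitable real $t$, the polynomial $q=tp-p_0$ then has degree at most $T$, and $M=A^T+L(q)=tL(p)$.

\emph{Step 2: Candidates of rank at most two.} For $w\in\mathbb C$, let
\[
p_w(z):=\frac{a(w)^2-a(z)^2}{w-z},\qquad v(w):=\adj(wI-A)b.
\]
The polynomial $p_w$ is monic of degree $2n-1$. If $a(w)\ne0$, then $p_w(\mathcal A)=a(w)^2(wI-\mathcal A)^{-1}$. By~\eqref{eq:S} and continuity,
\[
L(p_w)=v(w)v(w)^\top S\quad\text{for all }w.
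\]
Define the polynomial $g(w):=v(w)^\top Sv(w)$ and the continuous real function $h(w):=v(\bar w)^\top Sv(w)$. For $\alpha\in\mathbb C$, the polynomial $p=\alpha p_w+\bar\alpha p_{\bar w}$ is real, and its coefficient of $z^{2n-1}$ is $2\re\alpha$. The nonzero eigenvalues of $L(p)$ are those of
\[
\begin{bmatrix}\alpha&0\\0&\bar\alpha\end{bmatrix}\begin{bmatrix}g(w)&h(w)\\h(w)&\overline{g(w)}\end{bmatrix}.
\]
This matrix has trace $2\re(\alpha g(w))$ and determinant $|\alpha|^2(|g(w)|^2-h(w)^2)$. We are therefore done if some $w$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $g(w)=h(w)=0$, in which case we take $\alpha=1$;
\item[(b)] $|g(w)|=|h(w)|$ and $\im g(w)\ne0$, in which case we take $\alpha=\mathrm i\,\overline{g(w)}$.
\end{enumerate}

\emph{Step 3: Existence of $w$.} We have $g=-a^2G'$. The relative degree of $G$ is at most $n$, so $\deg g\ge n-1\ge1$. For nonreal $w$ with $a(w)\ne0$, the resolvent identity gives
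\[
h(w)=-|a(w)|^2\,\frac{\im G(w)}{\im w}.
\]
If $h$ had no zero in $\mathbb C$, then $\im G$ would have constant sign in the upper half-plane, away from the poles. The behavior of $G$ near its poles would force them to be real and simple, with residues of one sign. The plant is not definite, so $h(w_1)=0$ for some $w_1$.

Assume that (a) never holds. Then $|g|>|h|$ near $w_1$. The open set $\{\im g\ne0\}$ is dense, so one of its connected components $\Omega$ contains a point where $|g|>|h|$. The nonconstant polynomial $g$ maps $\Omega$ properly and openly into the upper or the lower half-plane, and hence onto that half-plane. A sequence in $\Omega$ along which $g\to0$ is bounded, so the closure of $\Omega$ contains a zero $w_0$ of $g$. Since $h(w_0)\ne0$, the set $\Omega$ also contains a point where $|g|<|h|$. By connectedness, (b) holds somewhere in $\Omega$.

\section{Proof of Proposition~\ref{prop:poles}}\label{app:poles}
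\emph{Part 1.} Let $\Lambda$ be diagonal with the given entries. Choose a unit vector $v$ with no zero entry and $\|\Lambda v\|_2>1$. As in~\cite{deboor}, orthonormalize $v,\Lambda v,\dots,\Lambda^{n-1}v$, and list the resulting basis in reverse order. In this basis, $\Lambda$ becomes a symmetric tridiagonal matrix $A$ with positive off-diagonal entries, and $v$ becomes $e_n$. With $b=c^\top=e_1$ we have $\gamma>1$, so Theorem~\ref{thm:worst} applies.

\emph{Part 2.} Let $m=n-1$. Let $A_0$ be the $m\times m$ tridiagonal matrix with zero diagonal and off-diagonal entries $1/2$. Then $\rho(A_0)<1$, and all entries of $\Gamma:=(I-A_0)^{-1}$ are positive. For $\eta>0$, take
\[
A=\begin{bmatrix}A_0&\eta e_m\\\eta e_m^\top&1\end{bmatrix},\qquad b=c^\top=e_1.
\]
Here $\gamma^2=1+\eta^2$, so $T^*=2n-1$. As $\eta\to0$, $m$ poles tend to the eigenvalues of $A_0$, and the remaining one tends to $1$ from above.

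Consider the controller $A_c=1-\alpha\eta^2$, $B_c=\beta\eta$, $C_c=-\beta\eta$, $D_c=0$, without resets. With $U:=[\,e_m\ \ {-\beta e_1}\,]$ and $V:=[\,e_m\ \ \beta e_1\,]^\top$,
\[
F=\begin{bmatrix}A_0&\eta U\\\eta V&I-\eta^2\diag(0,\alpha)\end{bmatrix}.
\]
As $\eta\to0$, $m$ eigenvalues of $F$ tend to those of $A_0$. A Schur complement shows that, locally uniformly in $\zeta$,
\[
\eta^{-4}\det((1+\eta^2\zeta)I-F)\to\det(I-A_0)\det(\zeta I-Z),
\]
where $Z:=V\Gamma U-\diag(0,\alpha)$. The other two eigenvalues of $F$ are therefore $1+\eta^2\zeta_i+o(\eta^2)$, where $\zeta_1,\zeta_2$ are the eigenvalues of $Z$. The choice $\beta=2\Gamma_{mm}/\Gamma_{1m}$ and $\alpha=2\Gamma_{mm}-\beta^2\Gamma_{11}$ gives
\[
Z=\Gamma_{mm}\begin{bmatrix}1&-2\\2&-2\end{bmatrix},
\]
whose eigenvalues have negative real parts. Hence $\rho(F)<1$ for small $\eta$.

\section{Proof of Theorem~\ref{thm:index}}\label{app:index}
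Put $r:=\min\{n-1,n-|\sigma|\}$, so that $\tau(\sigma)=2n-1-r$.

\subsection*{Part 1}
Fix $1\le T\le2n-2-r$. Let $\mathcal Z_{T,r}$ be the set of complex triples $(A,b,c)$, minimal or not, for which
\[
X=tA^T+L(q)
\]
is nilpotent and has rank at most $r$ for some nonzero $(t,q_1,\dots,q_T)\in\mathbb C^{T+1}$. These conditions on $X$ are polynomial equations, homogeneous in $(t,q)$. Projection along a projective space maps algebraic sets to algebraic sets~\cite{shafarevich}. Hence $\mathcal Z_{T,r}$ is algebraic.

\emph{Step 1: A real minimal plant with index $\sigma$ and $\rho_T=0$ lies in $\mathcal Z_{T,r}$.} Take a sequence of real $q$ along which $\rho(A^T+L(q))\to0$. Divide each vector $(1,q_1,\dots,q_T)$ by its norm, which is at least one, and pass to a convergent subsequence. The limit is a unit vector whose matrix $X$ has $\rho(X)=0$. Thus $X$ is nilpotent and $\rank X\le n-1$. Since $SX$ is symmetric, Lemma~\ref{lem:rank} gives $\rank X\le r$.

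\emph{Step 2: Some triple lies outside $\mathcal Z_{T,r}$.} We prove this for all $n\ge2$, $0\le r\le n-1$, and $1\le T\le2n-2-r$.

First suppose $T\ge n-1$. Let $J$ be the nilpotent shift of size $n-1$, with $Je_i=e_{i+1}$ for $i<n-1$, and take
\[
A=\diag(J,1),\quad b=e_1+e_n,\quad c=[\,\beta_0\ \cdots\ \beta_{n-2}\ \ 1\,].
\]
Then $A^T=e_ne_n^\top$ and $cA^jb=\beta_j+1$, where $\beta_j:=0$ for $j\ge n-1$. Choose real $\beta_0,\dots,\beta_{n-2}$ such that, for $1\le m\le n-1$,
\begin{equation}\label{eq:minors}
\det[\beta_{i+j}]_{i,j=0}^{m-1}\ne0,\qquad\det[\beta_{i+j}+1]_{i,j=0}^{m-1}\ne0.
\end{equation}
This is possible because each determinant is a polynomial containing the monomial $\pm\beta_{m-1}^m$. The case $m=n-1$ gives $\beta_{n-2}\ne0$, so the plant is minimal.

Suppose that $(t,q)\ne0$ and $\rank X\le r$. Let $m=\deg q$, with $m=0$ if $q=0$. Since $A^T$ has rank one, $\rank L(q)\le r+1$. Also $2n-m\ge2n-T\ge r+2$, so Lemma~\ref{lem:rank} forces $m\le r+1$. If $r\le n-2$, this gives $m\le n-1$. If $r=n-1$, then $m\le T\le n-1$ as well.

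Write $L(q)=R_mYO_m$, where $Y=[q_{i+j+1}]_{i,j=0}^{m-1}$ is nonsingular (or empty). If $t=0$, then $m\ge1$ and $X$ has the same nonzero eigenvalues as $YO_mR_m$. That matrix is nonsingular by~\eqref{eq:minors}. If $t\ne0$, then
\[
X=[\,R_m\ \ e_n\,]\begin{bmatrix}Y&0\\0&t\end{bmatrix}\begin{bmatrix}O_m\\e_n^\top\end{bmatrix}
\]
has the same nonzero eigenvalues as
\[
\begin{bmatrix}Y&0\\0&t\end{bmatrix}\begin{bmatrix}[\beta_{i+j}+1]&\mathbf 1\\\mathbf 1^\top&1\end{bmatrix},
\]
where $\mathbf 1$ is the vector of ones. The determinant of this product is $t\det Y\det[\beta_{i+j}]\ne0$. In both cases $X$ is not nilpotent, so the triple lies outside $\mathcal Z_{T,r}$.

If $T<n-1$, apply this construction with $n'=T+1$ states and $r'=n'-1$. Every nilpotent matrix of size $n'$ has rank at most $r'$, so no nonzero $(t,q)$ makes $X$ nilpotent. Padding $A,b,c$ with zeros to size $n$ preserves this property.

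The real points of the finitely many sets $\mathcal Z_{T,r}$ thus form a proper algebraic subset. Outside it, Step~1 gives $\rho_T>0$ for all $T<\tau(\sigma)$. The assertion about $\kappa$ follows from~\eqref{eq:scale}.

\subsection*{Part 2}
Changing the sign of $c$ if necessary, assume $\sigma\ge0$. The case $r=0$ follows from Proposition~\ref{prop:upper}. Let $r\ge1$ and $T=2n-1-r$.

\emph{Step 1: A test for attainability.} Let $A=\diag(\lambda_1,\dots,\lambda_n)$ have distinct real entries, and let all $b_ic_i\ne0$. Then $L(q)_{ij}=b_ic_j\,q[\lambda_i,\lambda_j]$, where $q[\cdot,\cdot]$ is the divided difference and $q[\lambda,\lambda]=q'(\lambda)$. Define $L(f)$ by the same formula for a real rational function $f$ with no pole at any $\lambda_i$. Then $L(f)=A^T+L(q)$, where $q$ is the polynomial of degree at most $2n-1$ with
\[
q(\lambda_i)=f(\lambda_i),\qquad q'(\lambda_i)=f'(\lambda_i)-\frac{\lambda_i^T}{b_ic_i}.
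\]
Expanding $q/a^2$ at infinity shows that $\deg q\le T$ if and only if the residues of $z^lq(z)/a(z)^2$ sum to zero for $l=0,\dots,r-1$. These sums are
\begin{equation}\label{eq:E}
E_l:=\sum_{i=1}^n\left[\frac{\lambda_i^l}{a'(\lambda_i)^2}\Big(f'(\lambda_i)-\frac{\lambda_i^T}{b_ic_i}\Big)+\omega_{li}f(\lambda_i)\right],
\end{equation}
where the $\omega_{li}$ depend only on the poles, and do so analytically. It suffices to find $f$ with $E_0=\dots=E_{r-1}=0$ and $L(f)$ nilpotent.

\emph{Step 2: A family of plants.} Let $\lambda_i=n-i$. Set $s_i=(-1)^i$ for $i\le r$ and $s_i=1$ for $i>r$. For $\eta>0$, take
\[
b_i=\begin{cases}\eta^2,&i\le r,\\\eta,&r<i<n,\\1,&i=n,\end{cases}\qquad c_i=s_ib_i.
\]
Then $S=\diag(s_1,\dots,s_n)$. If $\sigma\ge1$, then $r=n-\sigma$ is even and $\sum_is_i=n-r=\sigma$. If $\sigma=0$, then $r=n-1$ is odd and $\sum_is_i=0$. So the plant has index $\sigma$.

For unknowns $d,\xi\in\mathbb R^r$ with all $\xi_j\ne0$, put
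\begin{equation}\label{eq:f}
f(z)=\sum_{j=1}^r\frac{s_jd_j(\lambda_j\xi_j)^2}{w_j-z},\qquad w_j=\lambda_j(1+\eta^2\xi_j).
\end{equation}
With $v_j:=\lambda_j\xi_j(w_jI-A)^{-1}b$, we have $L(f)=\sum_js_jd_jv_jv_j^\top S$. This matrix is nilpotent if and only if the $r\times r$ matrix $W:=[s_id_iv_i^\top Sv_j]$ is nilpotent. We must therefore solve the $2r$ equations
\begin{equation}\label{eq:system}
\eta^4E_l=0\quad(0\le l<r),\qquad\det(zI-W)\equiv z^r,
\end{equation}
for the $2r$ unknowns $(d,\xi)$.

\emph{Step 3: The solution at $\eta=0$.} For $i\le r$, the $i$th term of~\eqref{eq:f} contributes $s_id_i\lambda_i\xi_i/\eta^2$ to $f(\lambda_i)$ and $s_id_i/\eta^4$ to $f'(\lambda_i)$. All other contributions to the numbers $f(\lambda_i)$ and $f'(\lambda_i)$, $1\le i\le n$, are analytic at $\eta=0$. The vector $v_j$ is also analytic there, with value $e_j+\xi_je_n$. Hence~\eqref{eq:system} extends analytically to $\eta=0$, where
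\begin{align*}
\eta^4E_l&=\sum_{i=1}^r\frac{\lambda_i^ls_i}{a'(\lambda_i)^2}(d_i-\lambda_i^T),\\
\det(zI-W)&=\prod_{j=1}^r(z-d_j)-\sum_{i=1}^rs_id_i\xi_i^2\prod_{j\ne i}(z-d_j).
\end{align*}
Choose
\[
d_i=\lambda_i^T,\qquad\xi_i^2=\frac{-s_id_i^{r-1}}{\prod_{j\ne i}(d_i-d_j)}.
\]
Since $d_1>\dots>d_r>0$, the denominator has sign $(-1)^{i-1}=-s_i$. Thus $\xi_i$ can be taken real and nonzero. The first $r$ equations hold. The monic polynomial $\det(zI-W)$ agrees with $z^r$ at $d_1,\dots,d_r$, so the other $r$ equations hold too.

\emph{Step 4: Continuation.} At this solution, the Jacobian with respect to $(d,\xi)$ is block triangular, because the first $r$ equations do not involve $\xi$ at $\eta=0$. Its first diagonal block is a Vandermonde matrix with nonzero column factors. The columns of its second diagonal block are the coefficient vectors of the polynomials $-2s_id_i\xi_i\prod_{j\ne i}(z-d_j)$, which are linearly independent. By the implicit function theorem, \eqref{eq:system} has a real solution with nonsingular Jacobian for all small $\eta>0$.

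Fix such an $\eta$, and keep the family~\eqref{eq:f} fixed. The sums $E_l$ and the matrix $W$ depend analytically on the poles of the plant and on its residues $b_ic_i$. A second application of the implicit function theorem gives a real solution for all nearby poles and residues. Every real triple near $(A,b,c)$ is minimal and has such poles and residues. It therefore has index $\sigma$ and a deadbeat controller with horizon $T=\tau(\sigma)$.

\begin{thebibliography}{99}
\bibitem{paillier} P.~Paillier, ``Public-key cryptosystems based on composite degree residuosity classes,'' in \emph{Proc. EUROCRYPT}, 1999.
\bibitem{kogiso} K.~Kogiso and T.~Fujita, ``Cyber-security enhancement of networked control systems using homomorphic encryption,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2015.
\bibitem{kim} J.~Kim, H.~Shim, and K.~Han, ``Dynamic controller that operates over homomorphically encrypted data for infinite time horizon,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
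\bibitem{schlor24} S.~Schlor and F.~Allg\"ower, ``Bootstrapping guarantees: Stability and performance analysis for dynamic encrypted control,'' \emph{IEEE Control Syst. Lett.}, vol.~8, 2024.
\bibitem{cheon} J.~H. Cheon, K.~Han, H.~Kim, J.~Kim, and H.~Shim, ``Need for controllers having integer coefficients in homomorphically encrypted dynamic system,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018.
\bibitem{lee} J.~Lee, D.~Lee, and J.~Kim, ``Stabilization by controllers having integer coefficients,'' arXiv:2505.00481, 2025.
\bibitem{fir} N.~Schl\"uter, M.~Neuhaus, and M.~Schulze Darup, ``Encrypted dynamic control with unlimited operating time via FIR filters,'' in \emph{Proc. European Control Conf.}, 2021.
\bibitem{mfs} C.~Murguia, F.~Farokhi, and I.~Shames, ``Secure and private implementation of dynamic controllers using semihomomorphic encryption,'' \emph{IEEE Trans. Autom. Control}, vol.~65, 2020; arXiv:1812.04168.
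\bibitem{schlor25} S.~Schlor and F.~Allg\"ower, ``Comparison and performance analysis of dynamic encrypted control approaches,'' arXiv:2510.17333, 2025.
\bibitem{ahmadi} A.~A. Ahmadi, A.~Chaudhry, I.~Narang, and Y.~Tang, ``Complexity of output feedback stabilization,'' arXiv:2609.20636, 2026.
\bibitem{skaf} J.~Skaf and S.~Boyd, ``Design of affine controllers via convex optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~55, 2010.
\bibitem{willems} J.~C. Willems, ``Realization of systems with internal passivity and symmetry constraints,'' \emph{J. Franklin Inst.}, vol.~301, 1976.
\bibitem{brockett} R.~W. Brockett, ``Some geometric questions in the theory of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~21, 1976.
\bibitem{byrnes} C.~I. Byrnes and B.~D.~O. Anderson, ``Output feedback and generic stabilizability,'' \emph{SIAM J. Control Optim.}, vol.~22, 1984.
\bibitem{helton} W.~Helton, J.~Rosenthal, and X.~Wang, ``Matrix extensions and eigenvalue completions, the generic case,'' \emph{Trans. Amer. Math. Soc.}, vol.~349, 1997.
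\bibitem{eremenko} A.~Eremenko and A.~Gabrielov, ``Pole placement by static output feedback for generic linear systems,'' \emph{SIAM J. Control Optim.}, vol.~41, 2002.
\bibitem{aeyels} D.~Aeyels and J.~L. Willems, ``Pole assignment for linear time-invariant systems by periodic memoryless output feedback,'' \emph{Automatica}, vol.~28, 1992.
\bibitem{artstein} Z.~Artstein and G.~Weiss, ``State nullification by memoryless output feedback,'' \emph{Math. Control Signals Syst.}, vol.~17, 2005.
\bibitem{glr} I.~Gohberg, P.~Lancaster, and L.~Rodman, \emph{Indefinite Linear Algebra and Applications}. Birkh\"auser, 2005.
\bibitem{oreilly} J.~O'Reilly, ``The discrete linear time invariant time-optimal control problem: An overview,'' \emph{Automatica}, vol.~17, 1981.
\bibitem{deboor} C.~de Boor and G.~H. Golub, ``The numerically stable reconstruction of a Jacobi matrix from spectral data,'' \emph{Linear Algebra Appl.}, vol.~21, 1978.
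\bibitem{shafarevich} I.~R. Shafarevich, \emph{Basic Algebraic Geometry 1}, 3rd ed. Springer, 2013, ch.~1, sec.~5.
\end{thebibliography}

\end{document}
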